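# Gain, Margin, and Preview Limits for Admissibility-Preserving Realization of Higher-Order Actuator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *limiter* is a plant-independent operator that turns any command into an input obeying asymmetric bounds on its magnitude and first $r$ derivatives, and that leaves unchanged every command meeting those bounds with relative margin $\delta$. Saturation and rate limiting achieve this causally, with zero margin and incremental gain one. This paper shows that higher orders behave very differently. For arbitrary limits with $r\ge3$, we construct a causal limiter of gain $O(\delta^{-r}\log(1/\delta))$ and prove that every causal limiter has gain at least $c\delta^{-r+1/r}$. When the intermediate limits are redundant and the limit on the $r$th derivative is symmetric, we determine the optimal gain up to one logarithmic factor for every $r\ge4$. It is $\delta^{-r}$ without preview and $\delta^{-1}$ with any fixed positive preview. Bounded gain requires, and is achieved with, preview of order $\log(1/\delta)$. Under the same two assumptions, the causal exponent for $r=3$ is three, and zero margin is compatible with finite gain and finite preview exactly when $r\le2$. The obstruction is an admissible oscillation that cannot be left once it has been entered.

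## I. Introduction

An actuator with limits on its magnitude, rate, acceleration, and jerk needs a module that enforces them whatever the controller requests. For the magnitude alone, static saturation is ideal. It is causal, it does not alter an admissible command, and it does not amplify the difference between two commands. A rate limiter has the same three properties. We study how much of this survives at higher order.

Kumar, Kumar, and Sinha [1] generate the plant input through an *admissibility-preserving input realization* (APIR), a dynamic module that keeps the input strictly inside asymmetric limits independently of the plant. Their cascade enforces magnitude and rate limits and leaves the physical higher derivatives open. They also observe a tradeoff between boundary margin and the conditioning of the command map. This raises two questions. Can such a module be built at every order with arbitrarily little loss of authority? Is some tradeoff between margin and conditioning unavoidable?

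Several methods enforce derivative limits. They include command filters [2], nonlinear trajectory filters [3], [4], feedback with bounded derivatives [5], and reference governors [6]. Time-optimal motion under such limits can chatter from order four onward [7]. The closest fundamental limits known to us concern exact differentiators [8]–[10]. Those results bound the error made in estimating derivatives, but the estimate is not required to be an admissible signal. We know of no earlier determination of the best gain of a higher-order limiter.

Our sharp lower bounds come from the Euler spline, the extremal function in Kolmogorov's inequality [11]. Its rigidity, and the sign structure of the associated exponential splines, go back to Schoenberg, Cavaretta, and de Boor [12]–[14]. We show that a command perturbation of size $\delta^r$ can decide when a causal limiter is able to leave this oscillation. Comparing two signals with nearly equal pasts, and adapting a window to the observed noise, are ideas from [8], [9]. Other borrowed tools are credited where they are used.

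The contributions are the following.

- For arbitrary asymmetric limits and $r\ge2$, a causal limiter with margin $\delta$ and gain $O(\delta^{-r}\log(1/\delta))$ is constructed (Theorem 1). For $r\ge3$, no causal limiter has gain below $c\delta^{-r+1/r}$ (Theorem 3).
- When the intermediate limits are redundant, any fixed positive preview reduces the gain to $O(\delta^{-1}\log(1/\delta))$, and preview $O(\log(1/\delta))$ makes it bounded (Theorem 2).
- When, in addition, the top limit is symmetric and $r\ge4$, both gain bounds are optimal up to the logarithm, and logarithmic preview is necessary for bounded gain (Theorem 4).
- Under the same assumptions, the causal exponent for jerk limits is three (Theorem 5). A limiter with zero margin, finite gain, and finite preview exists if and only if $r\le2$ (Corollary 1).

## II. Problem Formulation

Fix $r\ge1$ and intervals $\mathbb U_k=[a_k,b_k]$ with $a_k<0<b_k$, for $k=0,\dots,r$. Let $\mathcal A$ be the set of functions $u:\mathbb R\to\mathbb R$ such that $u^{(r-1)}$ is Lipschitz and
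$$u^{(k)}(t)\in\mathbb U_k,\qquad k=0,\dots,r,$$
for all $t$ (almost all $t$ when $k=r$). This set is convex, and it is compact for locally uniform convergence. A *command* is a bounded Borel function on $\mathbb R$, and $\|\cdot\|$ is the supremum norm.

A *limiter* is a map $N$ from commands to $\mathcal A$. It has

- *margin* $\delta$ if $Nv=v$ for every $v\in(1-\delta)\mathcal A$;
- *preview* $\tau\in[0,\infty]$ if $Nv$ on $(-\infty,t]$ depends only on $v$ on $(-\infty,t+\tau]$;
- *gain* $G$ if $\|Nv-N\tilde v\|\le G\|v-\tilde v\|$ for all commands $v,\tilde v$.

The limiter is *causal* if $\tau=0$ and *lossless* if $\delta=0$. Let $\Gamma(\delta,\tau)$ be the infimum of the gains of limiters with margin $\delta$ and preview $\tau$. It is nonincreasing in both arguments.

**Problem 1 (Price of margin).** Determine the growth of $\Gamma(\delta,0)$ as $\delta\to0$.

**Problem 2 (Value of preview).** Determine how much preview keeps the gain bounded as $\delta\to0$.

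The next two assumptions are used only where stated.

**Assumption 1 (Redundant intermediate limits).** The conditions $u\in\mathbb U_0$ and $u^{(r)}\in\mathbb U_r$ on $\mathbb R$ imply $u\in\mathcal A$.

**Assumption 2 (Symmetric top limit).** $a_r=-b_r$.

**Remark 1.** By the Landau–Kolmogorov inequality, Assumption 1 holds whenever $\mathbb U_1,\dots,\mathbb U_{r-1}$ are wide enough. Neither assumption restricts the asymmetry of $\mathbb U_0$.

**Remark 2.** A limiter may be nonlinear, time-varying, and infinite-dimensional, so the lower bounds cover every architecture. An APIR alone does not pass its command unchanged. The bounds apply to any arrangement around it that does.

We write $\mathrm ju=(u,\dot u,\dots,u^{(r-1)})$ for the jet of $u$, $\mathcal T_tu$ for its Taylor polynomial of degree $r-1$ at $t$, and $\varpi(t)=t_+^{r-1}/(r-1)!$. Positive constants $c,C$ depend only on the limits unless indicated. Estimates in $\delta$ are asserted for all sufficiently small $\delta>0$.

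Three elementary facts are used throughout. Two signals of $\lambda\mathcal A$ with the same jet at some time can be concatenated there. Every sufficiently small vector is the jet at $0$ of a signal in $\mathcal A$ supported in $[-1,1]$. Finally, $\lambda\mathbb U_k+[-\epsilon,\epsilon]\subset(\lambda+C\epsilon)\mathbb U_k$.

## III. Limiters of Arbitrary Order

We first reduce the design problem to nearly admissible commands and solve it with and without preview. We then prove the lower bounds.

### A. Reduction to Nearly Admissible Commands

**Lemma 1 (Fading).** For $0<\sigma\le1/2$ there are $L\le C\log(1/\sigma)$ and a smooth $\chi:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[L,\infty)$, with the following property. If $w\in\mathcal A$, $\sigma\le\sigma'\le1/2$, and $w^{(k)}(t)\in(1-\sigma')\mathbb U_k$, then $(\chi w)^{(k)}(t)\in(1-\sigma'/2)\mathbb U_k$. The same holds for translates and reflections of $\chi$.

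*Proof.* Let $n$ be the least integer with $2^{-n}\le\sigma$. Let $1-\chi$ pass through the values $1,\frac12,\dots,2^{-n},0$, using a rescaled copy of one smooth step of length $T$ for each transition. Then $|\chi^{(i)}|\le(C/T)(\sigma+1-\chi)$ for $1\le i\le r$. Since $1-\chi(1-\sigma')\ge\sigma'+(1-\chi)/2$, Leibniz's rule gives the claim for a large fixed $T$. ∎

Let $\mathcal B(\delta,\epsilon)$ consist of the commands that, on each interval of length $10$, are within $\epsilon$ of some element of $(1-\delta)\mathcal A$. A *local limiter* with margin $\delta$, tolerance $\epsilon$, preview $\tau\le1$, and gain $G$ is a map $R:\mathcal B(\delta,\epsilon)\to\mathcal A$ that fixes every element of $(1-\delta)\mathcal A$ and satisfies
$$|Rv(t)-R\tilde v(t)|\le G\sup_{[t-10,\,t+\tau]}|v-\tilde v| .$$

To handle other commands, we stop the actuator at a random time and average over the outcomes. The exponential choice of probabilities follows a standard device in differential privacy [15].

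**Lemma 2 (Reduction).** If $0<\epsilon\le\delta$ and there is a local limiter with margin $\delta/4$, tolerance $4\epsilon$, preview $\tau$, and gain $G$, then
$$\Gamma(\delta,\tau)\le G+C\epsilon^{-1}\log(1/\epsilon).$$

*Proof.* Put $\Delta=\epsilon/\max(1,|a_1|,b_1)$ and $t_i=i\Delta$. Take $\chi$ and $L$ from Lemma 1 with $\sigma=\delta/2$, and enlarge $L$ so that $L=n\Delta\ge12$ for an integer $n$. Then $\log n\le C\log(1/\epsilon)$.

On $[t_i,t_{i+1})$, let $\bar v$ be $v$ clipped to $[v(t_i)-\epsilon,v(t_i)+\epsilon]$. If $w\in\mathcal A$ and $|v-w|(t_i)\le\rho$, then $|\bar v-w|\le\rho+2\epsilon$ on this cell.

*Alarms.* Define
$$e_i=\inf_{w\in(1-\delta)\mathcal A}\ \max_{t_i-11\le t_l\le t_i}|v-w|(t_l),\qquad p_i=\frac{n^{\min(1,e_i/\epsilon)}-1}{n-1}.$$
Raise an alarm at $t_i$ with probability $p_i$, independently for different $i$. If there is no alarm at $t_i$, then $e_i<\epsilon$. Call a maximal alarm-free interval $(A,B)$ *quiet* if $B-A>2L$. Infinite endpoints are allowed.

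For a quiet interval with $B<\infty$, let $X_\rho$ be the set of jets $\mathrm jw(B)$ of those $w\in(1-\delta)\mathcal A$ that satisfy $|v-w|\le\rho$ at the grid points of $[B-11,B)$. The set $X_\epsilon$ is nonempty. By convexity, the compact convex set $X_{2\epsilon}$ has nonempty interior.

Draw $x$ uniformly from $X_{2\epsilon}$. Choose $w_x\in(1-\delta)\mathcal A$ with $\mathrm jw_x(0)=x$ by a fixed Borel selection. Let $f=\bar v$ before $B$ and $f=w_x(\cdot-B)$ from $B$ on. Define the random command
$$V(t)=\sum_{\text{quiet }(A,B)}\chi(t-A-2L)\,\chi(B+L-t)\,f(t),$$
where a factor with an infinite endpoint equals one. The supports of the terms are at least $L$ apart.

Consider a window $[t-10,t]$ meeting one of these supports. On it, $f$ is within $4\epsilon$ of an element of $(1-\delta)\mathcal A$. For $t<B$ this follows from the absence of an alarm at the last grid point. For $t\ge B$, concatenate $w_x(\cdot-B)$ with a signal that witnesses $x\in X_{2\epsilon}$. Applying Lemma 1 twice gives $V\in\mathcal B(\delta/4,4\epsilon)$.

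Set $Nv=\mathbb E\,RV$. It lies in $\mathcal A$ by convexity and compactness, and $N$ has preview $\tau$. If $v\in(1-\delta)\mathcal A$, there are no alarms and $Nv=v$.

*Gain.* Let $\eta=\|v-\tilde v\|$, and mark the objects built from $\tilde v$ with a tilde. Outputs are bounded, so we may assume $\eta\le\epsilon$.

Cover $[t-5L,t+1]$ by at most seven consecutive blocks of $n$ grid points. A quiet interval starts at the last alarm of a block and ends at the first alarm of another. Hence $V$ on $[t-10,t+1]$ is determined by $\bar v$, the first and last alarms of these blocks, and at most seven samples $x$.

Generate the alarms for $v$ and $\tilde v$ from the same uniform variables, and put $\bar p_i=\max(p_i,\tilde p_i)$. Since $|e_i-\tilde e_i|\le\eta$,
$$|p_i-\tilde p_i|\le\Big(\bar p_i+\frac1{n-1}\Big)\frac{\eta\log n}{\epsilon}.$$
The first alarms of a block therefore differ with probability at most
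$$\sum_i|p_i-\tilde p_i|\prod_{l<i}(1-\bar p_l)\le\frac{3\eta\log n}{\epsilon},$$
where the indices run over the block. The same bound holds for the last alarms.

For the samples, take $x_*\in X_\epsilon$. Convexity gives
$$(1-\eta/\epsilon)X_{2\epsilon}+(\eta/\epsilon)x_*\subset X_{2\epsilon-\eta}\subset X_{2\epsilon}\cap\tilde X_{2\epsilon},$$
and the same holds with the two commands exchanged. Comparing volumes, the two samples can be coupled to agree with probability at least $1-r\eta/\epsilon$.

Thus $|V-\tilde V|\le\eta$ on $[t-10,t+1]$ outside an event of probability $C\eta\epsilon^{-1}\log n$. Taking expectations proves the lemma. ∎

### B. A Causal Limiter for Arbitrary Asymmetric Limits

Let $r\ge2$. Fix a smooth $\phi$ supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $\phi_W(t)=\phi(t/W)/W$ and $k_W=\varpi-\varpi*\phi_W$. The kernel $k_W$ is supported in $[0,2W]$ and equals $\varpi$ on $[0,W]$. For $i\le r$, its $i$th derivative has total mass at most $CW^{r-i}$. Moreover,
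$$f=k_W*f^{(r)}+\phi_W*f,\qquad (k_W*f)^{(r)}=f-\phi_W*f. \tag{1}$$
For a small constant $\kappa$, set
$$W_j=2^{-j},\qquad h_j=\kappa\delta W_j,\qquad \nu=\kappa\delta/16 .$$
The constants below are independent of $\kappa$ until $\kappa$ is fixed.

*Step 1: A filter at each scale.* Let $[a,b]=(1-\delta/2)\mathbb U_r$ and $\hat q_j=\phi_{h_j}^{(r-1)}*v$. Define
$$q_j(t)=\max_{0\le s\le W_j}\ \min_{0\le s'\le W_j}\big[\hat q_j(t-s-s')+as+bs'\big],\qquad y_j=k_{W_j}'*q_j+\phi_{W_j}*v .$$
For every command, $q_j$ and $y_j^{(r-1)}$ are Lipschitz. If $|v-\tilde v|\le\eta$ on $[t-7,t]$, then on $[t-2,t]$
$$|(y_j-\tilde y_j)^{(i)}|\le C\eta\,h_j^{1-r}W_j^{r-1-i},\qquad i<r. \tag{2}$$
If $w\in(1-\delta)\mathcal A$ and $|v-w|\le2^rh_j^r$ on $[t-7,t]$, then on $[t-2,t]$
$$|(y_j-w)^{(i)}|\le Ch_jW_j^{r-1-i}\quad(i<r),\qquad y_j^{(r)}\in(1-\delta/2+C\kappa\delta)\mathbb U_r. \tag{3}$$

To prove (3), note that $|\hat q_j-w^{(r-1)}|\le Ch_j$ on the relevant interval. The same bound passes to the inner minimum and then to $q_j$. The slope of $w^{(r-1)}$ stays at least $c\delta$ inside $[a,b]$. Hence both extrema are attained at arguments at most $Ch_j/\delta\le W_j/2$, provided $\kappa$ is small.

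These arguments can therefore be increased along with $t$. It follows that the inner minimum has slope at most $b$. The outer maximum inherits this bound and has slope at least $a$. So $\dot q_j\in[a,b]$. By (1),
$$y_j-w=k_{W_j}'*(q_j-w^{(r-1)})+\phi_{W_j}*(v-w).$$
Differentiating gives the first part of (3) and $|y_j^{(r)}-\dot q_j|\le Ch_j/W_j$, which gives the second.

*Step 2: Gates.* For $v\in\mathcal B(\delta,\nu^r)$ define
$$e(t)=\inf_{w\in(1-\delta)\mathcal A}\ \sup_{[t-7,t]}|v-w|,\qquad \ell(t)=\sup_{s\le t}\big[e(s)^{1/r}-\nu(t-s)\big].$$
Only $s\ge t-1$ matter. The scale $\ell$ may jump upward, but it decreases slowly:
$$\ell(s)\le\ell(t)+\nu(t-s)\quad(s\le t),\qquad 2\nu W_j=h_j/8. \tag{4}$$
Let $g_j=\psi(\ell^r/h_j^r)$, where $\psi$ equals $1$ on $[0,2^{-r}]$, equals $0$ on $[1,\infty)$, and is affine in between. Then $1\ge g_0\ge g_1\ge\dots\ge0$.

By (4), the upward variation of $g_j$ on an interval of length $2W_j$ is at most $C$, and hence so is its total variation. The maps $x\mapsto(x^{1/r}-c)_+^r$ are 1-Lipschitz. So if $|v-\tilde v|\le\eta$ on $[t-10,t]$, then on $[t-2,t]$
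$$|\ell^r-\tilde\ell^r|\le\eta,\qquad|\ell-\tilde\ell|\le\eta^{1/r},\qquad|g_j-\tilde g_j|\le C\eta h_j^{-r}. \tag{5}$$

*Step 3: Assembly.* With $d_j=y_{j+1}-y_j$, define
$$z_j=k_{W_j}*(g_jd_j^{(r)})+\phi_{W_j}*(g_jd_j),\qquad Rv=y_0+\sum_{j\ge0}z_j .$$

**Theorem 1 (Causal upper bound).** For every $r\ge2$ and all limits,
$$\Gamma(\delta,0)\le C\delta^{-r}\log(1/\delta).$$

*Proof.* We show that $R$ is a causal local limiter with margin $\delta$, tolerance $\nu^r$, and gain $C\delta^{-r}$. Replacing $\delta$ by $\delta/4$ and applying Lemma 2 then gives the theorem.

*Admissibility.* If $g_j(s)>0$, then (3) applies to both $y_j$ and $y_{j+1}$ with a common $w$. Hence, on $[s-2,s]$,
$$|d_j^{(i)}|\le Ch_jW_j^{r-1-i}\quad(i<r),\qquad|d_j^{(r)}|\le C. \tag{6}$$
Integrate by parts once in the term containing $d_j^{(r)}$, using the variation bound on $g_j$. This gives
$$|z_j^{(i)}|\le Ch_jW_j^{r-1-i},\qquad i<r. \tag{7}$$
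The series therefore converges in $C^{r-1}$. By (3) for $j=0$, the jet of $Rv$ at each time is within $C\kappa\delta$ of a jet of $(1-\delta)\mathcal A$.

For the top derivative, (1) gives $z_j^{(r)}=g_jd_j^{(r)}+\zeta_j$, where
$$\zeta_j=\phi_{W_j}^{(r)}*(g_jd_j)-\phi_{W_j}*(g_jd_j^{(r)}).$$
The same integration by parts gives $|\zeta_j|\le C\kappa\delta$.

If $g_j$ is constant on $[t-2W_j,t-W_j]$, then $\zeta_j(t)=0$. Otherwise $\ell>h_j/2$ somewhere in that interval, and (4) gives $\ell>3h_j/8$ on $[t-W_j,t]$. All gates of index at least $j+2$ then vanish on $[t-W_j,t]$. So at most two of the numbers $\zeta_j(t)$ are nonzero.

Since the gates are ordered, $y_0^{(r)}+\sum_{j<J}g_jd_j^{(r)}$ is a convex combination of values $y_j^{(r)}$ to which (3) applies. Thus every partial sum of the series has its $r$th derivative in $(1-\delta/2+C\kappa\delta)\mathbb U_r$. Fixing $\kappa$ small gives $Rv\in\mathcal A$.

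*Margin.* If $v\in(1-\delta)\mathcal A$, every gate equals one. Then $z_j=d_j$ by (1), and the partial sums $y_J$ converge to $v$ by (3).

*Gain.* Fix $t$ and let $\eta=\sup_{[t-10,t]}|v-\tilde v|>0$. With $\underline g=\min(g_j,\tilde g_j)$, write
$$g_jd_j^{(r)}-\tilde g_j\tilde d_j^{(r)}=\underline g\,(d_j-\tilde d_j)^{(r)}+(g_j-\underline g)\,d_j^{(r)}-(\tilde g_j-\underline g)\,\tilde d_j^{(r)} .$$
Let $F$ be supported in $[t-2W,t]$, with $W\le W_j$ and total variation at most $CW^{r-1}$. Integrate the first term by parts using (2), and bound the other two by (5) and (6). This gives
$$\Big|\int F\,\big(g_jd_j^{(r)}-\tilde g_j\tilde d_j^{(r)}\big)\Big|\le C\eta\big[(W/h_j)^{r-1}+(W/h_j)^r\big]. \tag{8}$$
The same decomposition gives $|g_jd_j-\tilde g_j\tilde d_j|\le C\eta\delta^{1-r}$. Therefore
$$|z_j(t)-\tilde z_j(t)|\le C\eta\delta^{-r}\qquad\text{for each }j. \tag{9}$$

To sum over the scales, let $J$ be the least $j\ge0$ with $\ell(t-2W_j)+\eta^{1/r}>h_j/4$.

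Consider first $j\ge J+4$. If $\eta^{1/r}\ge h_J/32$, then (7) bounds these terms in total by $Ch_JW_J^{r-1}\le C\eta\delta^{1-r}$. Otherwise (4) and (5) give $\ell,\tilde\ell\ge h_J/16$ on $[t-2W_J,t]$, and these terms vanish.

Consider next $j\le J-2$, if such indices exist, and put $t'=t-2W_{J-1}$. Minimality of $J$ gives $\ell(t'),\tilde\ell(t')\le h_{J-1}/4$. By (4), $g_j=\tilde g_j=1$ on $[t-2W_j,t']$. Since $t-t'\le W_j$, identity (1) and Taylor's formula give
$$z_j(t)=(\mathcal T_{t'}d_j)(t)+\int_{t'}^t\varpi(t-s)\,g_j(s)\,d_j^{(r)}(s)\,ds,$$
and likewise for $\tilde z_j$. The Taylor terms telescope to $\mathcal T_{t'}(y_{J-1}-y_0)(t)$. By (2), this quantity changes by at most $C\eta\delta^{1-r}$. By (8) with $W=W_{J-1}$, the changes in the integrals are bounded by a geometric series with sum $C\eta\delta^{-r}$.

At most five indices remain, and (9) covers them. Finally, (2) covers $y_0$. ∎

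### C. Limiters with Preview

We use Shadrin's theorem [16]. On a compact interval, the $L^2$-orthogonal projector onto the splines of degree $r-1$ with any finite set of simple knots has $L^\infty$ norm at most a constant $C_r$. An argument of the following type was used for shape-constrained splines in [17].

**Lemma 3 (Least squares in the uniform norm).** Let $J$ be a compact interval, and let $P_Jv$ be the $L^2(J)$ projection of $v$ onto $\{u:u^{(r)}\in(1-\delta)\mathbb U_r\}$. Then
$$\sup_J|P_Jv-P_J\tilde v|\le C_r\sup_J|v-\tilde v| .$$

*Proof.* Take a uniform grid of mesh $\Delta$. Consider the splines of degree $r-1$ on this grid whose $(r-1)$st derivative has all its jumps in $\Delta(1-\delta)\mathbb U_r$. They form a polyhedron.

Along any segment of data, the projection onto a polyhedron is continuous and piecewise affine. Its derivative is the orthogonal projector onto the direction space of a face. Here each such space consists of the splines with knots in a subset of the grid. Shadrin's theorem therefore gives the estimate for the polyhedron.

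As $\Delta\to0$, the polyhedra converge to the constraint set in Hausdorff distance. The projections then converge in $L^2$, and the estimate passes to the limit. ∎

**Theorem 2 (Upper bounds with preview).** Let $r\ge2$ and let Assumption 1 hold. Then

1. $\Gamma(\delta,\tau)\le C_\tau\,\delta^{-1}\log(1/\delta)$ for every fixed $\tau>0$;
2. $\Gamma(\delta,C\log(1/\delta))\le C$ and $\Gamma(0,\infty)\le C$.

*Proof.* We may take $\tau\le1$. Let $\psi_i$ be a smooth partition of unity formed by translates of one nonnegative function, with $\psi_i$ supported in $J_i=[i\tau/2,\,i\tau/2+\tau]$. Define
$$\alpha=\sum_i\psi_i\,(P_{J_i}v)^{(r)}\in(1-\delta)\mathbb U_r,\qquad y=k_1*\alpha+\phi*v .$$
If $v\in(1-\delta)\mathcal A$, then $y=v$ by (1). Also $y^{(r)}-\alpha=\phi^{(r)}*v-\phi*\alpha$.

Integrate by parts $r$ times and apply Lemma 3. Both $y(t)$ and $(y^{(r)}-\alpha)(t)$ are then $C_\tau$-Lipschitz functions of $v$ on $[t-3,t+\tau]$. Let $e(t)$ be the distance from $v$ to $(1-\delta)\mathcal A$ on $[t-3,t+1]$. Comparing with a nearest element gives
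$$y^{(k)}(t)\in(1-\delta+C_\tau e(t))\,\mathbb U_k,\qquad k=0,r. \tag{10}$$
By Assumption 1, $v\mapsto y$ is a local limiter with tolerance $c_\tau\delta$ and gain $C_\tau$. Lemma 2 proves part 1.

For part 2, take $\tau=1$, allow $\delta=0$, and first clip $v$ to $\mathbb U_0$. Then $y$ and $y^{(r)}$ are uniformly bounded, and hence so are the intermediate derivatives. Let $\bar e(s)\le C$ be the distance from $v$ to $(1-\delta)\mathcal A$ on $[s-4,s+2]$. With $C_1$ the constant in (10) and a small $\kappa>0$, put
$$\Lambda_0(t)=\sup_s\big[(2C_1\bar e(s)+\delta)\,\mathrm e^{-\kappa|t-s|}-\delta\big]_+ .$$
Let $\Lambda$ be the convolution of $\Lambda_0$ with a fixed smooth probability density supported in $[-1,1]$. Then
$$2C_1e\le\Lambda\le C,\qquad|\Lambda^{(i)}|\le C\kappa(\delta+\Lambda)\quad(1\le i\le r).$$

Set $Nv=y/(1+\Lambda)$. By (10), $y^{(k)}/(1+\Lambda)$ lies at least $c(\delta+\Lambda)$ inside $\mathbb U_k$ for $k=0,r$. The other Leibniz terms are at most $C\kappa(\delta+\Lambda)$. So $Nv\in\mathcal A$ for small $\kappa$.

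The map $N$ has gain $C$. It has margin $\delta$, because $\bar e=0$ implies $\Lambda=0$. For $\delta>0$, only the times with $|t-s|\le\kappa^{-1}\log(C/\delta)$ contribute to $\Lambda_0(t)$, which bounds the preview. ∎

### D. Lower Bounds for Arbitrary Limits

All the lower bounds rest on one observation.

**Lemma 4 (Nearly equal pasts).** Suppose a limiter has margin $\delta$, preview $\tau<\infty$, and gain $G$. Let $w_1,w_2\in(1-\delta)\mathcal A$ satisfy $|w_1-w_2|\le\epsilon$ on $(-\infty,t+\tau]$. Then some $u\in\mathcal A$ satisfies $u=w_1$ on $(-\infty,t]$ and $\|u-w_2\|\le G\epsilon$.

*Proof.* Apply the limiter to the command that equals $w_1$ up to $t+\tau$ and $w_2$ afterwards. ∎

**Theorem 3 (Causal lower bound).** For every $r\ge3$ and all limits,
$$\Gamma(\delta,0)\ge c\,\delta^{-r+1/r}.$$

*Proof.* Choose a smooth $w_0$ with values in $[0,b_0]$ and with $w_0^{(k)}\in\frac12\mathbb U_k$ for $k\ge1$, such that $w_0=b_0-2\alpha t^2$ on $[-1,1]$ for some $\alpha>0$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define $f$ by
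$$\mathrm jf(0)=0,\qquad f^{(r)}=a_r\mathbf 1_{[-T,0]}+b_r\mathbf 1_{[0,T]} .$$
On $[-1,1]$ we have $|\mathrm jf|\le CT$ and $|f|\le CTt^2$. For a small fixed $T$, the signal $w=w_0+\zeta f$ therefore lies in $\mathcal A$, and $w\le b_0-\alpha t^2$ on $[-1,1]$.

For small $h$, put $s=(c_1h)^{1/r}$. Let $g$ vanish before $-T-h$ and satisfy
$$g^{(r)}=a_r\mathbf 1_{[-T-h,-T]}+(b_r-a_r)\mathbf 1_{[-s,0]} .$$
Then $g\le0$ up to time $-s$. On $[-s,1]$,
$$g\le-ch+Cs^r+Cst^2\le\alpha t^2,$$
provided $c_1$ and $h$ are small. Hence $w+\zeta g\in\mathcal A$. Also $g(T)\ge ch^{1/r}$, and $|g|\le Ch^r$ up to time $-T$.

Apply Lemma 4 at time $-T$ to $w_1=(1-\delta)w$ and $w_2=(1-\delta)(w+\zeta g)$, and put $z=u-w$. Then $|\mathrm jz(-T)|\le C\delta$ and $z(0)\le0$. Moreover, $z^{(r)}\ge0$ on $[-T,0]$ and $z^{(r)}\le0$ on $[0,T]$. Taylor's formula gives
$$\int_{-T}^0|t|^{r-1}z^{(r)}(t)\,dt\le C\delta .$$
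Since $z^{(r)}$ is bounded, splitting the interval at $|t|=\delta^{1/r}$ gives $\int_{-T}^0z^{(r)}\le C\delta^{1/r}$. Hence $z(T)\le C\delta^{1/r}$.

Take $h=M\delta$ with $M$ a large constant. Then $CGh^r\ge w_2(T)-u(T)\ge c\delta^{1/r}$. ∎

The first two orders are handled by classical envelopes, which we record for comparison.

**Proposition 1 (Orders one and two).** For $r=1$, $\Gamma(0,0)=1$. For $r=2$, $\Gamma(0,\tau)=1$ for some finite $\tau$, whereas $\Gamma(\delta,0)\ge c/\delta$.

*Proof.* For $r=1$, clip to $\mathbb U_0$, apply $f\mapsto\inf_{s\ge0}[f(\cdot-s)+b_1s]$, and then apply $f\mapsto\sup_{s\ge0}[f(\cdot-s)+a_1s]$.

For $r=2$, follow these maps by the Lasry–Lions operator $T^\beta T_{\alpha+\beta}T^\alpha$ [18], where
$$T_\alpha f=\inf_s\Big[f(\cdot+s)+\frac{s^2}{2\alpha}\Big],\qquad T^\alpha f=-T_\alpha(-f),\qquad\alpha=\frac1{b_2},\quad\beta=\frac1{|a_2|}.$$
Each envelope is monotone and commutes with translations and with adding constants. It is therefore nonexpansive and preserves the magnitude and rate limits. It has finite preview on signals with values in $\mathbb U_0$.

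The composition fixes every $w\in\mathcal A$, since $T_\alpha T^\alpha w=w=T^\beta T_\beta w$. Its output has second derivative at least $-1/\beta$. The second derivative is also at most $1/\alpha$, because $f(s)-(t-s)^2/(2\beta)-t^2/(2\alpha)$ is jointly concave whenever $f''\le1/(\alpha+\beta)$.

For the lower bound, take $w\in\mathcal A$ equal to $b_2t^2/2$ on a small interval $[-T,T]$. Let $\tilde w\in\mathcal A$ agree with $w$ up to $-h$ and have zero acceleration on $[-h,0]$. Every admissible continuation of $(1-\delta)\tilde w$ from time $0$ satisfies $u(T)\le w(T)-ch$. Lemma 4 with $h=M\delta$ and $M$ large gives $CGh^2\ge ch$. ∎

### E. Latching on the Euler Spline

In this subsection $r\ge3$ and Assumptions 1 and 2 hold. Put $m=\lfloor r/2\rfloor-1$. Let $x_0=\frac12$ for even $r$ and $x_0=1$ for odd $r$. The points $j-x_0$, $j\in\mathbb Z$, are called *knots*.

After a rescaling of time, $\mathcal A$ contains the Euler spline $E$ [12], shifted and scaled to fill $\mathbb U_0$. It has period $2$, equals $b_0$ at even integers and $a_0$ at odd integers, and satisfies $E'(t+1)=-E'(t)$. Moreover,
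$$\begin{aligned}&E^{(r)}=(-1)^{j+m+1}b_r&&\text{on }(j-x_0,\,j+1-x_0),\\&(-1)^jE(t)\le(-1)^jE(j)-c(t-j)^2&&\text{for }|t-j|\le1.\end{aligned} \tag{11}$$

We first treat $r\ge4$. Let
$$A_n(x,w)=\sum_{l\ge0}(l+x)^nw^l .$$
We use two classical properties of Euler–Frobenius polynomials [12]. First, $\Pi(w)=(1-w)^rA_{r-1}(x_0,w)$ is a polynomial of degree $2m+1$ with simple zeros
$$-1,\qquad-\theta_a,\qquad-1/\theta_a,\qquad\text{where }1>\theta_1>\dots>\theta_m>0 .$$
Second, $A_{r-2}(x_0,-\theta_a)$ has the sign $(-1)^{m-a}$. This interlacing follows from Rolle's theorem and the identity $\theta^xA_n(x,-\theta)=\theta\frac{d}{d\theta}[\theta^xA_{n-1}(x,-\theta)]$.

Write $\theta=\theta_1$ and $\gamma=\log(1/\theta)$. Set $\theta_{m+1}=0$, with the convention $0^0=1$. For $1\le a\le m+1$ and $t>-1$, define
$$\lambda_a(t)=-\sum_{j\ge0}(-\theta_a)^j\varpi(j-t),\qquad D_a(f,t)=\sum_{j\ge0}(-\theta_a)^j(\mathcal T_tf)(j).$$
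The number $D_a(f,t)$ is a linear function of $\mathrm jf(t)$. Let $f$ be bounded, and let $f^{(r)}$ be a measure with uniformly bounded mass on unit intervals. If $t\in(-1,0)$ is not an atom of this measure, Taylor's formula gives
$$D_a(f,t)=\sum_{j\ge0}(-\theta_a)^jf(j)+\int_t^\infty\lambda_a\,f^{(r)}. \tag{12}$$
Finally, put $c_a=\prod_{b\ne a}(\theta_a-\theta_b)^{-1}$ and $D=\sum_ac_aD_a$.

**Lemma 5 (Latching).** Each $\lambda_a$ vanishes at the knots in $(-\frac12,\infty)$. For $-\frac12<t<0$,
$$D(f,t)=\sum_{j\ge m}\mu_j(-1)^jf(j)+\int_t^\infty\lambda\,f^{(r)}, \tag{13}$$
where $\mu_j\ge\theta^{j-m}$, and $\lambda E^{(r)}>0$ on $(-\frac12,\infty)$ away from the knots. Consequently, every $u\in\mathcal A$ satisfies
$$|u(j)-E(j)|\le\theta^{-j}D(E-u,t),\qquad j\ge m. \tag{14}$$

*Proof.* Let $a\le m$. For $j\ge0$ and $0<x\le1$,
$$(r-1)!\,\lambda_a(j-x)=-(-\theta_a)^jA_{r-1}(x,-\theta_a).$$
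Thus $\lambda_a$ vanishes at $j-x_0$, and its slope there has the sign $(-1)^{j+m-a}$.

The derivative $\lambda_a^{(r-1)}$ is a nonzero constant between consecutive integers. By Rolle's theorem, $\lambda_a$ has at most $n+r$ zeros in an interval of length $n$. Since $\lambda_a(t+1)=-\theta_a\lambda_a(t)$, the knots are its only zeros.

Comparing with (11), we see that $(-1)^{a-1}\lambda_a$ has the sign of $E^{(r)}$. The same holds weakly on $(-\frac12,\infty)$ for $\lambda_{m+1}(t)=-\varpi(-t)$. Since $c_a$ has the sign $(-1)^{a-1}$, the function $\lambda=\sum_ac_a\lambda_a$ has the stated sign.

The number $\mu_j=\sum_ac_a\theta_a^j$ is the divided difference of the $j$th power at $\theta_1,\dots,\theta_{m+1}$. It vanishes for $j<m$. For $j\ge m$ it is the sum of all monomials of degree $j-m$ in these nodes. This proves (13).

For $f=E-u$ with $u\in\mathcal A$, every term in (13) is nonnegative, which gives (14). ∎

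We next construct motions close to $E$. Let $t_0=-\frac14$. A *variation* is a function $\xi$ with bounded jet whose $r$th derivative is the sum of

- $\omega E^{(r)}$, with $\omega$ a bounded function;
- atoms at the knots;
- an atom of mass $\beta E^{(r)}(t_0)$ at $t_0$.

It is *inward* if $\omega\ge0$, $\beta\ge0$, and $(-1)^j\xi(j)\ge0$ for all $j\in\mathbb Z$.

**Lemma 6 (Three variations).**

1. There is a variation $\xi_*$ with $\omega=\mathbf 1_{t>0}$, $\beta=0$, and $\xi_*(j)=E(j)\mathbf 1_{j\ge0}$, such that $\mathrm j\xi_*=O(\theta^{|t|})$ as $t\to-\infty$.
2. There are inward variations $\xi_1,\xi_2$ that agree on $(-\infty,t_0)$ and have the following properties. For $t_0<t<0$, $D(\xi_1,t)=0$. For some $\kappa>0$ and $\kappa'\in\mathbb R$, $\mathrm j\xi_2=\mathrm j(\kappa E+\kappa'E')+O(\theta^t)$ as $t\to\infty$.

*Proof.* Let $\mathcal S$ be the space of splines of degree $r-1$ with simple knots at the points $j-x_0$. Let $Q\in\mathcal S$ be the B-spline supported in $[-x_0,r-x_0]$. Then $\sum_jQ(j)w^j=\Pi(w)/(r-1)!$.

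Given finitely supported data $(s_j)$, expand $(r-1)!\sum_js_jw^j/\Pi(w)$ in the annulus $\theta<|w|<1$. Use the Laurent coefficients as coefficients of the integer translates of $Q$. The resulting spline takes the values $s_j$ at the integers. The location of the simple poles shows that its jet is $O(\theta^{|t|})$ at $-\infty$. At $+\infty$ its coefficients are a multiple of $(-1)^l$ plus $O(\theta^l)$, so its jet is that of a multiple of $E'$ plus $O(\theta^t)$. We can therefore alter finitely many integer values of any variation, linearly in the data.

Any $r$ distinct translates of $t^{r-1}$ span the polynomials of degree less than $r$. Hence adding atoms at $r$ positive knots makes the $r$-fold primitive of $E^{(r)}\mathbf 1_{t>0}$ equal to $E$ for large $t$. Correcting its integer values gives $\xi_*$. At $+\infty$, its jet is that of $E$ plus a multiple of $E'$, up to $O(\theta^t)$.

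In the same way, atoms at $r$ positive knots make the primitive of an atom at $t_0$ compactly supported. We obtain variations $\xi[p]$, linear in $p=(\beta,s_0,\dots,s_{m-1})$, with $\omega=0$ and
$$(-1)^j\xi[p](j)=s_j\quad(0\le j<m),\qquad\xi[p](j)=0\quad\text{for all other }j .$$

Let $\mathcal V$ be the space of restrictions to $(-\infty,t_0)$ of splines in $\mathcal S$ that vanish at the negative integers and tend to zero at $-\infty$. Their B-spline coefficients of index $l\le-1$ are combinations of $(-\theta_a)^{-l}$, $a\le m$. The only other relevant coefficient has index $0$. So $\dim\mathcal V\le m+1$.

The map $p\mapsto\xi[p]|_{(-\infty,t_0)}\in\mathcal V$ is injective. Indeed, if the restriction vanishes, (13) just before $t_0$ gives $\beta=0$. Then (12) gives $\sum_{j<m}s_j\theta_a^j=0$ for all $a$, so every $s_j$ vanishes.

The map is therefore onto, and $\xi_*$ agrees before $t_0$ with some $\xi[p_*]$. Set
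$$\xi_1=\xi[(1,\dots,1)],\qquad\xi_2=\xi_1+\kappa(\xi_*-\xi[p_*]).$$
Both are inward for small $\kappa>0$. Identity (13) gives $D(\xi_1,t)=0$ for $t_0<t<0$. ∎

**Lemma 7 (Realizing a variation).** Let $\xi$ be inward, with $\omega+|\mathrm j\xi|\le C\varrho$, where $\varrho\equiv1$ or $\varrho(t)=\min(1,\theta^{-t})$. For small $h>0$ there is a function $U$, with $U^{(r-1)}$ Lipschitz, such that:

1. $\mathrm jU=\mathrm jE+O(h\varrho)$ everywhere, and $\mathrm jU=\mathrm j(E-h\xi)+O(h^2\varrho^2)$ outside intervals of length $O(h)$ adjacent to the atoms;
2. $U^{(r)}\in(1-h\omega+Ch^2\varrho^2)\mathbb U_r$;
3. $(-1)^jU(t)\le(-1)^j(E-h\xi)(j)+Ch^2\varrho^2$ for $|t-j|\le1$;
4. $U$ on $(-\infty,t_0]$ depends only on $h$ and on $\xi$ restricted to $(-\infty,t_0)$.

*Proof.* Replace each atom of $(E-h\xi)^{(r)}$ by an adjacent rectangular pulse of the same mass and of height $b_r$. Place the pulse on the side where $E^{(r)}$ has the opposite sign. At a knot this is always possible. At $t_0$ we use the right-hand side, which is allowed because $\beta\ge0$.

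Each pulse has width $O(h\varrho)$. The difference between pulse and atom has mass zero, so its $r$-fold primitive beyond the pulse is a polynomial with coefficients $O(h^2\varrho^2)$. Cut this primitive off smoothly within one further unit of time. Adding all these corrections to $E-h\xi$ defines $U$.

Properties 1, 2, and 4 follow from the construction. Property 3 follows from (11) and the inequality $Ch\varrho|t-j|-c(t-j)^2\le Ch^2\varrho^2$. ∎

The next lemma shows that the rate in (14) is attained.

**Lemma 8 (Fastest escape).** Some $U_*\in\mathcal A$ vanishes for $t\ge C$ and satisfies $|\mathrm jU_*-\mathrm jE|\le C\mathrm e^{\gamma t}$ for all $t$. Moreover, if $0<d\le\frac12$ and $|x-(1-d)\mathrm jE(s)|\le cd$ for some $s$, then $x$ is the jet at $0$ of a signal in $\mathcal A$ that vanishes after time $\gamma^{-1}\log(1/d)+C$.

*Proof.* Put $\xi=\sum_{n\ge0}\theta^{4n}\xi_*(\cdot+2n)$ and $\varrho=\min(1,\theta^{-t})$. Summing geometric series gives
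$$\omega+|\mathrm j\xi|\le C\varrho,\qquad\omega\ge c\varrho^2,\qquad(-1)^j\xi(j)\ge c\varrho(j)^2 .$$
For a small fixed $h$, these first-order terms dominate the errors in Lemma 7. So $U\in\mathcal A$ by Assumption 1. On $t\ge0$, both $U$ and $U^{(r)}$ have a uniform margin. Fading $U$ out there by Lemma 1 gives $U_*$.

For the second claim, choose $s'\equiv s\pmod2$ with $s'=-\gamma^{-1}\log(1/d)+O(1)$ and $|\mathrm jU_*(s')-\mathrm jE(s)|\le cd$. Then $x=(1-d)\mathrm jU_*(s')+dx'$ with $|x'|\le2c$. Take the same convex combination of $U_*(\cdot+s')$ and a signal in $\mathcal A$ that is supported in $[-1,1]$ and has jet $x'$ at $0$. ∎

**Theorem 4 (The gain–margin–preview law).** Let $r\ge4$ and let Assumptions 1 and 2 hold. Then
$$c\,\delta^{-r}\le\Gamma(\delta,0)\le C\delta^{-r}\log(1/\delta),$$
and, for every $\tau>0$,
$$c\,\mathrm e^{-\gamma\tau}\delta^{-1}\le\Gamma(\delta,\tau)\le C_\tau\,\delta^{-1}\log(1/\delta).$$
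In particular, bounded gain requires preview at least $\gamma^{-1}\log(1/\delta)-O(1)$, and preview $C\log(1/\delta)$ suffices.

*Proof.* The upper bounds are Theorems 1 and 2. Put $b=\min(|a_0|,b_0)$, so that $|E(j)|\ge b$ for every integer $j$.

*With preview.* For even $n$, let $w_1=(1-\delta)E$ and $w_2=(1-\delta)U_*(\cdot-n)$. They differ by at most $C\mathrm e^{\gamma(\tau-n)}$ up to time $\tau$. The signal $u$ given by Lemma 4 equals $w_1$ up to time $0$. So (14) gives $|u(j)-E(j)|\le C\delta\mathrm e^{\gamma j}$.

Choose $n=\gamma^{-1}\log(1/\delta)-O(1)$ so that this bound is at most $b/2$ at an integer $j=n+O(1)$ where $w_2(j)=0$. Then $b/2\le CG\mathrm e^{\gamma(\tau-n)}$, which is the claim.

*Without preview.* Let $h=M\delta$, with $M$ a large constant chosen below. Let $U_1,U_2$ realize $\xi_1,\xi_2$ as in Lemma 7 with $\varrho\equiv1$. Both lie in $(1+Ch^2)\mathcal A$, and they agree up to $t_0$.

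Choose $t_1=t_0+O(h)$ beyond the pulses at $t_0$. Then
$$|U_1-U_2|\le Ch^r\ \text{ on }(-\infty,t_1],\qquad D(E-U_1,t_1)=hD(\xi_1,t_1)+O(h^2)=O(h^2).$$
At a large fixed time $t_2$ that is not a knot,
$$\mathrm jU_2(t_2)=(1-\kappa h)\,\mathrm jE(t_2-\kappa'h)+O(h\theta^{t_2}+h^2).$$
Lemma 8 with $d=\kappa h$ lets us modify $U_2$ after $t_2$ so that it vanishes after time $\gamma^{-1}\log(1/h)+C$. The modified signal remains in $(1+Ch^2)\mathcal A$.

For $\delta$ small in terms of $M$, the signals $w_i=(1-2\delta)U_i$ lie in $(1-\delta)\mathcal A$. Apply Lemma 4 at time $t_1$. The resulting $u$ satisfies $D(E-u,t_1)\le C\delta$, with $C$ independent of $M$.

Take an integer $j=\gamma^{-1}\log(1/h)+O(1)$ with $w_2(j)=0$. By (14),
$$|u(j)-E(j)|\le C\delta/h=C/M\le b/2$$
once $M$ is large. Hence $b/2\le CG(M\delta)^r$. ∎

For jerk limits the Euler spline still latches, but nearby motions can leave it faster than exponentially. This case needs a separate argument.

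**Theorem 5 (Jerk limits).** Let $r=3$ and let Assumptions 1 and 2 hold. Then $\Gamma(\delta,0)=\delta^{-3+o(1)}$ as $\delta\to0$, and $\Gamma(0,\tau)=\infty$ for every finite $\tau$.

*Proof.* Let $u\in\mathcal A$ and $f=E-u$. We have $(-1)^jf'''\ge0$ on $(j,j+1)$ and $(-1)^jf(j+1)\le0$. Taylor's formula gives
$$\int_j^{j+1}(j+1-s)^2|f'''(s)|\,ds\le C|\mathrm jf(j)| .$$
Splitting the integral as in Theorem 3, we obtain
$$|\mathrm jf(j+1)|\le C|\mathrm jf(j)|^{1/3},\qquad|f(j+\tfrac12)|\le C|\mathrm jf(j)|. \tag{15}$$

In particular, $E$ is its own only admissible continuation. For any small $d>0$, Lemma 1 lets us fade $(1-d)E$ to zero after time $\tau$. Lemma 4 then gives $G\ge c/d$ for a lossless limiter with preview $\tau$. So $\Gamma(0,\tau)=\infty$.

Now fix $n\ge1$. Put $s_0=h$ and $s_j=(c_1s_{j-1})^{1/3}$, and advance the $j$th switch of $E$ by $s_j$:
$$U=E+\frac{b_3}{3}\sum_{j=0}^n(-1)^j\big[(t-j+s_j)_+^3-(t-j)_+^3\big].$$
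For small $h$, $1\le j\le n$, and $|t-j|\le\frac12$,
$$(-1)^j(U-E)\le-cs_{j-1}+Cs_j^3+Cs_j(t-j)^2 .$$
By (11), the magnitude limit holds there if $c_1$ is small. Near $t=0$ it is exceeded by at most $Ch^3$.

Near $t=n$, the function $U$ has an extremum whose value is within $O(s_n^3)$ of $E(n)$ and at which $|U''|\le|E''(n)|-cs_n$. From this point, continue $U$ as the periodic spline with $|U'''|=b_3$ that switches at its extrema. Its swing is $2|U''|^3/(3b_3^2)$, which is smaller than that of $E$ by at least $cs_n$. So it stays in $\mathbb U_0$. We conclude that
$$U\in(1+Ch^3)\mathcal A,\qquad|U-E|\le Ch^3\ \text{ on }(-\infty,0],\qquad|U-E|(n+\tfrac12)\ge c_nh^{3^{-n}} .$$

Take $h=M\delta$ and apply Lemma 4 at time $0$ to $(1-2\delta)E$ and $(1-2\delta)U$. By (15), $|u-E|(n+\frac12)\le C_n\delta^{3^{-n}}$. For $M$ large in terms of $n$, this yields $G\ge c_n\delta^{-3+3^{-n}}$. Since $n$ is arbitrary, Theorem 1 completes the proof. ∎

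**Corollary 1 (Lossless limiters).** Under Assumptions 1 and 2, a lossless limiter with finite gain and finite preview exists if and only if $r\le2$. It can be causal if and only if $r=1$. With infinite preview, one exists for every $r$.

*Proof.* Combine Proposition 1 and Theorems 2, 4, and 5 with $\Gamma(0,\tau)\ge\Gamma(\delta,\tau)$. ∎

**Remark 3.** For $r\ge3$, (13) and (15) show that an admissible signal that agrees with $E$ up to time $0$ agrees with it forever. Suppose a lossless limiter with finite preview $\tau$ receives the command $E$ until time $\tau$ and zero afterwards. Its output then swings between $a_0$ and $b_0$ for all time.

## IV. A Worked Example

Consider the strict-feedback plant $y^{(4)}=u$, with $|u|\le b_4$ and the output corridor $a_0\le y\le b_0$. Its safe output trajectories form a set $\mathcal A$ with $r=4$ that satisfies Assumptions 1 and 2. Any controller that keeps every reference safe, and tracks exactly those with margin $\delta$, acts as a limiter from reference to output.

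Here
$$8\Pi(w)=1+23w+23w^2+w^3=(1+w)(1+22w+w^2),\qquad\theta=11-\sqrt{120}.$$
In the original time units, the half-period $P$ of $E$ and the escape rate $\gamma$ are
$$P=\Big(\frac{192\,(b_0-a_0)}{5\,b_4}\Big)^{1/4},\qquad\mathrm e^{\gamma P}=11+\sqrt{120}\approx21.95 .$$

By the proof of Theorem 4, for every such causal controller there are two references that differ by $O(\delta^4)$ and whose outputs differ by at least $\frac12\min(|a_0|,b_0)$. Any fixed positive preview lowers the optimal gain from about $\delta^{-4}$ to about $\delta^{-1}$. For a prescribed gain, each reduction of the margin by a factor of about $22$ adds one half-period to the lower bound on the required preview.

## V. Conclusions

Asymmetric limits on any number of input derivatives can be enforced by a causal, plant-independent operator of finite gain that gives up an arbitrarily small fraction $\delta$ of the authority. For $r\ge2$, the gain must diverge as $\delta\to0$. With redundant intermediate limits and a symmetric top limit, the exponent of divergence is exactly $r$ for every $r\ge3$. In that setting no finite preview permits zero margin at finite gain, so giving up some authority near the boundary, as the realization in [1] does, is necessary.

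Some questions are not settled here. The bounds in Theorem 4 differ by a logarithm. For general limits, the causal exponent is located only in $[r-1/r,\,r]$ when $r\ge3$, and in $[1,2]$ when $r=2$. Finally, the limiters constructed here are operators with memory, and we have not given finite-dimensional realizations of them.
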